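# Optimal Variance Reduction for Policy-Gradient Methods via Reweighted Empirical Variance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-gradient methods use baselines to reduce the variance of the gradient estimate, and a baseline can be trained by minimizing the empirical variance (EV). Kaledin, Golubev and Belomestny bounded the excess variance of this method by $O(\log K/K)$ for one policy, $K$ trajectories and a star-shaped class with polynomial covering numbers. That bound does not improve during training. We prove that for smooth policies a reweighted EV criterion has excess variance $O(\log M/M)$ at iteration $n$, where $M=K\min\{n,1/\eta\}$ and $\eta$ is the step size. No additional trajectories are drawn, $K=1$ is allowed, and the class need not be star-shaped. The bound does not depend on the number of policy parameters, although the current policy was computed from the same trajectories as the baseline. We also prove a matching lower bound, including the logarithm and the dependence on the confidence level.

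## 1 Introduction

A policy-gradient method improves a parametrized policy by stochastic gradient ascent on its expected return [2]. The gradient estimate is noisy, and the usual remedy is to subtract a baseline. The best baseline or control variate at a given policy has been described in several settings [3, 4]. In practice it has to be learned from trajectories while the policy changes.

Kaledin, Golubev and Belomestny [1] learn it by minimizing the empirical variance, extending the scalar theory of [5] to vectors. Their main result, [1, Theorem 2], assumes that the class of estimators is bounded, has polynomial covering numbers, and is star-shaped around its best element. From $K$ independent trajectories of one policy it gives excess variance $O((\log K+t)/K)$ with probability $1-4e^{-t}$. Star-shapedness is hard to guarantee for neural networks. Moreover, training uses a small fixed $K$ over many iterations, and then the bound stays of constant order. The related guarantees for Markov chain Monte Carlo [6] also concern a fixed target distribution.

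For independent data, aggregation methods show how to avoid convexity assumptions. Examples are the star algorithm [7] and $Q$-aggregation [8], with the analysis by offset processes in [9, 10]. We borrow these ideas.

The main difficulty is to use the trajectories of earlier iterations. They determine the current policy, so both the target distribution and the loss depend on the sample. The fast rates of Bibaut et al. [11] for importance-weighted learning from adaptive data require a fixed target policy and a convex class. Montenegro et al. [12] reuse trajectories to estimate the gradient. They treat the dependence by covering a set of policy parameters, an argument whose cost grows with their dimension. Fast rates for nonstationary data are studied under mixing conditions in [13]. Tracking bounds for two-timescale schemes, including $O(1/n)$ rates, are known under strong convexity or contraction [14, 15]. Neither property is available for a general class of baselines.

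We compare the recent iterates with the noiseless gradient path, as in the ODE method [16]. Importance weights remove the motion along that path, and we show that the remaining fluctuation costs only its square. For stochastic gradient ascent this square is no larger than the sampling error.

### 1.1 Main Contributions

- We replace the batch size $K$ in the bound of [1] by a quantity of order $K\min\{n,1/\eta\}$, and we remove star-shapedness (Theorem 1). Up to numerical constants, the theorem of [1] is the special case of a frozen policy and one batch.
- We prove a dimension-free bound for an arbitrary rule of updating the policy. Only the unpredictable part of the motion enters it (Theorem 2).
- We show that the rate of Theorem 1 is optimal jointly in the batch size, step size, iteration number, covering exponent and confidence level (Theorem 3).

## 2 Reweighted EV-Algorithms

### 2.1 Preliminaries

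Consider a Markov decision process (MDP) with horizon $T$, discount factor $\gamma$, policies $\pi_\theta$ indexed by $\theta\in\mathbb R^D$, and expected return $J(\theta)$. A trajectory $X=(S_\tau,A_\tau,R_\tau)_{\tau<T}$ has law $P_\theta$. For state-dependent baselines $\beta_\phi$, $\phi\in\Phi$, the maps
$$
h_{\theta,\phi}(X)=\sum_{\tau<T}\gamma^\tau\bigl(G_\tau-\beta_\phi(S_\tau)\bigr)\nabla_\theta\log\pi_\theta(A_\tau|S_\tau),
\qquad G_\tau=\sum_{l=\tau}^{T-1}\gamma^{l-\tau}R_l,
\tag{1}
$$
are unbiased estimators of $\nabla J(\theta)$.

The upper bounds need only the following structure. The laws $P_\theta$ have positive densities $p_\theta$ with respect to a common measure. The class $\mathcal H_\theta=\{h_{\theta,\phi}:\phi\in\Phi\}$ consists of $\mathbb R^D$-valued maps whose mean $\mathcal E(\theta)=P_\theta h_{\theta,\phi}$ does not depend on $\phi$.

We write $Pf=\int f\,dP$. Norms are Euclidean for vectors and operator norms for matrices. The letter $C$ denotes absolute constants. All suprema and selections are assumed measurable.

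### 2.2 Policy Gradient Scheme

Let $\mathcal F_n$ be the history before batch $n$; it determines $\theta_n$. Given $\mathcal F_n$, the trajectories $X_n^{(1)},\dots,X_n^{(K)}$ are independent with law $P_{\theta_n}$. With deterministic step sizes $\eta_n\ge0$, the update is
$$
\theta_{n+1}=\theta_n+\frac{\eta_n}{K}\sum_{k=1}^K g_n(X_n^{(k)}),\qquad n=0,1,\dots
\tag{2}
$$
Here $g_n$ is any $\mathcal F_n$-measurable element of the convex hull of $\mathcal H_{\theta_n}$. The variance at iteration $n$ and its best value in the class are
$$
V_n(g)=P_{\theta_n}\|g-P_{\theta_n}g\|^2,\qquad V_n^*=\inf_{h\in\mathcal H_{\theta_n}}V_n(h).
$$

### 2.3 Reweighted and Paired Criterion

Fix a window length $1\le m\le n$, put $M=Km$, and define
$$
\widehat Pf=\frac1M\sum_{i=n-m}^{n-1}\sum_{k=1}^K\frac{p_{\theta_n}}{p_{\theta_i}}(X_i^{(k)})\,f(X_i^{(k)}).
$$
In an MDP the weights are products of ratios of action probabilities, so they can be computed without knowing the transition kernel. Let $\widehat V$ be the reweighted version of either criterion of [1]:
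$$
\widehat V(g)=\widehat P\|g\|^2\quad\text{(EVm)},\qquad
\widehat V(g)=\min_{\mu\in\mathbb R^D}\widehat P\|g-\mu\|^2\quad\text{(EVv)}.
$$

Choose $h_1,h_2\in\mathcal H_{\theta_n}$ that minimize, up to an error $b^2/M$ with $b$ from Assumption 1 below,
$$
Q(h_1,h_2)=\widehat V\Bigl(\frac{h_1+h_2}{2}\Bigr)+\frac18\widehat V(h_1-h_2),
\qquad\text{and set}\qquad \hat h_n=\frac{h_1+h_2}{2}.
\tag{3}
$$
This is a two-point form of $Q$-aggregation [8]. In (1) it means training two baselines and averaging them. Since $\hat h_n$ is $\mathcal F_n$-measurable, one may take $g_n=\hat h_n$ in (2), and the gradient step remains unbiased.

## 3 Theoretical Guarantees

### 3.1 Excess Variance along the Gradient Scheme

**Assumption 1.** $\|h_{\theta,\phi}(x)\|\le b$ for all $\theta,\phi,x$.

**Assumption 2.** There are $\alpha\ge2$ and $c>0$ with the following property. For almost every $(x_1,\dots,x_M)$ and every $u\in(0,b]$, the set $\Phi$ contains a $u$-net of size at most $(c/u)^\alpha$ for the distance
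$$
\Bigl(\frac1M\sum_{j=1}^M\sup_\theta\|h_{\theta,\phi}(x_j)-h_{\theta,\phi'}(x_j)\|^2\Bigr)^{1/2}.
$$

**Assumption 3.** There is $L>0$ such that, for all $x$ and $\phi$, the map $\theta\mapsto\log p_\theta(x)$ is $L$-Lipschitz, and the Jacobian of $\theta\mapsto h_{\theta,\phi}(x)$ has norm at most $bL$ and is $bL^2$-Lipschitz.

If nothing depends on $\theta$, Assumption 3 is automatic, and the other two are the boundedness and covering assumptions of [1]. Put
$$
\Lambda(M)=\alpha\log\Bigl(e+\frac{cM}{\alpha b}\Bigr).
$$

**Theorem 1.** *Let Assumptions 1–3 hold and let the iterates follow (2), with any $K\ge1$. Suppose that $bL\eta_i\le1/m$ for $n-m\le i<n$. Then for every $t>0$, with probability at least $1-3e^{-t}$,*
$$
V_n(\hat h_n)-V_n^*\le Cb^2\,\frac{\Lambda(Km)+t}{Km}.
$$
*If $\mathcal H_{\theta_n}$ is star-shaped around a minimizer of $V_n$, the same bound holds for an ordinary minimizer of $\widehat V$ over $\mathcal H_{\theta_n}$.*

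For a frozen policy and $m=1$, the ordinary EVv minimizer is the estimator of [1, Theorem 2]. The last sentence therefore recovers that theorem up to numerical constants.

For a constant step $\eta\le1/(bL)$, take $m=\min\{n,\lfloor1/(bL\eta)\rfloor\}$. Once $n\ge1/(bL\eta)$, the bound is
$$
Cb^2\cdot bL\eta\cdot\frac{\Lambda\bigl(K/(bL\eta)\bigr)+t}{K}.
$$
Apart from the logarithm, the gain over [1] is the factor $bL\eta$. The restriction on $\eta$ is of the usual kind, since $2bL$ is a Lipschitz constant of $\mathcal E=\nabla J$.

For $\eta_n\asymp n^{-r}$ with $0<r\le1$, take $m\asymp n^r$ and $t=2\log n$. The Borel–Cantelli lemma gives $V_n(\hat h_n)\le V_n^*+O(n^{-r}\log n)$ almost surely, even for $K=1$.

### 3.2 Arbitrary Policy Updates

Theorem 1 follows from a statement that does not use (2). Call $\bar\theta_{n-m},\dots,\bar\theta_n$ a *forecast* if these points are $\mathcal F_{n-m}$-measurable and $L\|\bar\theta_i-\bar\theta_n\|\le1$ for all $i$. Its error is
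$$
\delta=L\max_{n-m\le i\le n}\|\theta_i-\bar\theta_i\|.
$$
The algorithm does not need to know the forecast.

**Theorem 2.** *Let Assumptions 1–3 hold and let $(\theta_i)$ be any adapted sequence. For every forecast and every $t>0$, with probability at least $1-e^{-t}$,*
$$
V_n(\hat h_n)-V_n^*\le Cb^2\Bigl(\frac{\Lambda(M)+t}{M}+\delta^2\Bigr).
$$
*Under the star-shape condition of Theorem 1, this also holds for an ordinary minimizer of $\widehat V$.*

If one only knows that the steps have length at most $b\eta$, the constant forecast gives $\delta\le bL\eta m$. Optimizing $m$ then yields the order $(\eta/K)^{2/3}$, up to logarithms. For the scheme (2), the noiseless gradient path gives $\delta^2=O(t/M)$.

### 3.3 Optimality of the Rate

**Theorem 3.** *There are absolute constants $L_0,c_0>0$ with the following property. Let $\alpha\ge2$, $K,n\ge1$, $\eta\in(0,1]$ and $t>0$. There exist a policy class with $D=2$, a baseline class, a starting point $\theta_0$, and finitely many MDPs of horizon four that differ only in their transitions, such that:*

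1. *Each MDP satisfies Assumptions 1–3 with $b=2$, $c=4$ and $L=L_0$.*
2. *Let (2) be run with step $\eta$, and let any rule, possibly randomized, choose the baselines from the linear span of the class using the past batches. Then in one of the MDPs, with probability at least $e^{-t}/8$,*
$$
V_n(g_n)-V_n^*\ge c_0\min\Bigl\{1,\frac{\alpha\log(e+M/\alpha)+t}{M}\Bigr\},\qquad M=K\min\{n,1/\eta\}.
$$

For $\eta\le1/(2L_0)$ this matches Theorem 1 combined with the trivial bound $b^2$. In particular, keeping more than order $1/\eta$ batches does not improve the worst-case rate, however large $n$ is.

### 3.4 Verifying the Assumptions for Policy Gradients

**Proposition 4.** *Suppose that $|R_\tau|\le C_R$ and $|\beta_\phi|\le C_B$. Suppose that, uniformly in $\theta$, states and actions, $\|\nabla\log\pi_\theta\|\le C_1$, $\|\nabla^2\log\pi_\theta\|\le C_2$, and $\nabla^2\log\pi_\theta$ is $C_3$-Lipschitz in $\theta$. Suppose also that for every finitely supported probability measure $\nu$ on the states and every $u>0$, the baseline class contains a $u$-net in $L^2(\nu)$ of size at most $\max\{1,(c_B/u)^\alpha\}$. Put $\Gamma=\sum_{\tau<T}\gamma^\tau$. Then (1) satisfies Assumptions 1–3 with*
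$$
b=C_1\Gamma(\Gamma C_R+C_B),\qquad c=\max\{b,c_BC_1\Gamma\},\qquad L=\max\bigl\{TC_1,\,C_2/C_1,\,\sqrt{C_3/C_1}\bigr\}.
$$

The conditions on the policy hold, for example, for log-linear softmax policies with bounded features. No smoothness or convexity in $\phi$ is required.

### 3.5 Relation to Convergence

**Corollary 5.** *Let Assumptions 1–3 hold, with $\mathcal E=\nabla J$ and $J\le J^*$. Run (2) with a constant step $\eta\le1/(2bL)$. For $n\ge1$ use $g_n=\hat h_n$ with $m=\min\{n,\lfloor1/(bL\eta)\rfloor\}$. Then*
$$
\frac1N\sum_{n<N}\mathbb E\|\nabla J(\theta_n)\|^2\le\frac{2(J^*-J(\theta_0))}{\eta N}+\frac{2bL\eta}{K}\Bigl(\frac1N\sum_{n<N}\mathbb EV_n^*+r_N\Bigr),
$$
*where*
$$
r_N=\frac{b^2}{N}+\frac{Cb^2\Lambda(KN)}{K}\Bigl(bL\eta+\frac{\log(eN)}{N}\Bigr).
$$

For $\eta\asymp N^{-1/2}$ and fixed $K$ we have $r_N\to0$. The scheme then has, asymptotically, the standard guarantee of a method that is given the best baseline at every iteration.

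## 4 Conclusion

Along a policy-gradient run, the effective sample size for learning the baseline is of order $K\min\{n,1/\eta\}$. A reweighted, paired EV criterion attains the corresponding rate without star-shapedness and without dependence on the dimension of the policy. As in [1], the guarantee concerns a minimizer of the empirical criterion. We do not analyze the gradient recursion that would compute it, and the method has to store the last $m$ batches.

# Supplementary Materials

## 5 Proofs

### 5.1 Verification of the Assumptions: Proof of Proposition 4

▷ The coefficients $\gamma^\tau(G_\tau-\beta_\phi(S_\tau))$ in (1) do not depend on $\theta$, and their absolute values sum to at most $b/C_1$. This gives Assumption 1 and both conditions on the Jacobian. The density of $P_\theta$ with respect to $P_0$ is $\prod_\tau(\pi_\theta/\pi_0)(A_\tau|S_\tau)$, and its logarithm is $TC_1$-Lipschitz.

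Given $M$ trajectories, let $\nu$ put mass $\gamma^\tau/(M\Gamma)$ on the state at time $\tau$ of each trajectory. By the Cauchy–Schwarz inequality, the distance in Assumption 2 is at most $C_1\Gamma\|\beta_\phi-\beta_{\phi'}\|_{L^2(\nu)}$. This gives the covering bound. □

### 5.2 Proof of the Main Theorem

We first bound a supremum for independent trajectories drawn along the forecast. A change of measure then transfers the bound to the actual trajectories. We use the following inequality twice.

**Lemma 6** (Pinelis [17, Theorem 3.5]). *Let $(W_j)$ be a martingale in a Euclidean space with $W_0=0$ and $\|W_j-W_{j-1}\|\le a$. Then*
$$
\mathbb P\Bigl(\max_{j\le M}\|W_j\|^2\ge2Ma^2t\Bigr)\le2e^{-t}.
$$

#### 5.2.1 The Paired Criterion

**Lemma 7.** *If $(h_1,h_2)$ minimizes $Q$ up to $\varepsilon$ and $g=(h_1+h_2)/2$, then for every $h\in\mathcal H_{\theta_n}$,*
$$
\widehat V(g)-\widehat V(h)+\tfrac14\widehat V(g-h)\le2\varepsilon.
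$$

▷ Both versions of $\widehat V$ are nonnegative quadratic forms. With $y=(h_1-h_2)/2$, we have $Q(h_1,h_2)=\widehat V(g)+\frac12\widehat V(y)$. The parallelogram law gives
$$
\tfrac12\bigl(Q(h_1,h)+Q(h_2,h)\bigr)=\tfrac12\widehat V(g)+\tfrac12\widehat V(h)-\tfrac18\widehat V(g-h)+\tfrac38\widehat V(y).
$$
The left side is at least $Q(h_1,h_2)-\varepsilon$. Rearrange and use $\widehat V(y)\ge0$. □

#### 5.2.2 Bounding the Supremum for Independent Trajectories

The following conventions apply until the end of the proof of Theorem 2.

We condition on $\mathcal F_{n-m}$, so the forecast is deterministic. We rescale the estimators and the parameter so that $b=1/2$ and $L=1$. We assume $M\ge\alpha$, since otherwise the trivial bound $b^2$ suffices.

Write $\Lambda=\Lambda(M)$, $\bar\theta=\bar\theta_n$ and $\bar P=P_{\bar\theta}$. In the EVv case, subtract the constant $\mathcal E(\bar\theta)$ from all estimators. This changes neither $V_n$ nor $\widehat V$, and it makes $\bar Ph_{\bar\theta,\phi}=0$. In both cases the estimators and their Jacobians now have norm at most 1, and the Jacobians are 1-Lipschitz.

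List the trajectories of the window in order as $X_1,\dots,X_M$, and let $i(j)$ be the batch of $X_j$. For any sample $x=(x_1,\dots,x_M)$ put
$$
w_j=\frac{p_{\bar\theta}}{p_{\bar\theta_{i(j)}}}(x_j)\in[e^{-1},e],\qquad \widetilde Pf=\frac1M\sum_jw_jf(x_j).
$$

For $\|v\|\le1$ and $\phi_1,\phi_2,\phi_3\in\Phi$, write $g_v=(h_{\bar\theta+v,\phi_1}+h_{\bar\theta+v,\phi_2})/2$ and $h_v=h_{\bar\theta+v,\phi_3}$. Let $\mathcal T$ consist of all families $f=(f_v)_{\|v\|\le1}$ of the forms
$$
\pm\tfrac1{16}\langle g_v-h_v,\,g_v+h_v\rangle,\qquad
\pm\tfrac1{16}\|g_v-h_v\|^2,\qquad
-\langle v,h_{\bar\theta,\phi_1}\rangle.
\tag{4}
$$
By the product rule, $|f_v|\le1$, $\|\nabla_vf_v\|\le1$, and $\nabla_vf_v$ is 1-Lipschitz in $v$.

Set $\kappa=1/36$, $\lambda=\kappa/12$, and
$$
Z(x)=M\sup_{f\in\mathcal T,\ \|v\|\le1}\Bigl\{(\bar P-\widetilde P)f_v-\kappa(\bar P+\widetilde P)f_v^2-8\|v\|^2\Bigr\}.
$$
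The term in $f_v^2$ is an offset as in [9, 10]. The term in $\|v\|^2$ lets us take the supremum over the policy parameter without covering it.

Let $\bar{\mathbb E}$ denote expectation when the $x_j$ are independent with laws $P_{\bar\theta_{i(j)}}$.

**Lemma 8.** $\bar{\mathbb E}e^{\lambda Z}\le e^{5\Lambda}$.

▷ **Symmetrization.** We have $\bar{\mathbb E}\widetilde P=\bar P$. By Jensen's inequality, replacing $\bar P$ in $Z$ by an independent copy of $\widetilde P$ can only increase the exponential moment. Exchanging $x_j$ with its copy preserves the joint law and the quadratic terms. We may therefore insert independent uniform signs $\sigma_j$ in the linear terms. Splitting the supremum in two and applying the Cauchy–Schwarz inequality gives $\bar{\mathbb E}e^{\lambda Z}\le\bar{\mathbb E}\mathbb E_\sigma e^{2\lambda Z_\sigma}$, where
$$
Z_\sigma=\sup_{f,v}\Bigl\{\sum_j\sigma_jw_jf_v(x_j)-\kappa\sum_jw_jf_v(x_j)^2-4M\|v\|^2\Bigr\}.
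$$

**A net for the baselines.** Fix $x$ and take the net of Assumption 2 with $u=b\alpha/M$. It has at most $e^\Lambda$ points. Replacing the $\phi_l$ in (4) by their nearest net points changes $f$ to a family $f'$ with
$$
\frac1M\sum_j\sup_v|f_v(x_j)-f'_v(x_j)|\le u.
$$
There are at most $5e^{3\Lambda}$ such families. The expression in $Z_\sigma$ changes by at most $e(1+2\kappa)Mu\le3Mu$.

**The supremum over $v$.** Fix $f$ in this finite set. Put $a_j=f_0(x_j)$ and $y_j=\nabla_vf_v(x_j)|_{v=0}$. Then
$$
|f_v(x_j)-a_j-\langle y_j,v\rangle|\le\tfrac12\|v\|^2,\qquad f_v(x_j)^2\ge\tfrac12a_j^2-\|v\|^2.
$$
Define
$$
U=\sum_j\sigma_jw_ja_j-\frac\kappa2\sum_jw_ja_j^2,\qquad W=\sum_j\sigma_jw_jy_j.
$$
Since $e(\frac12+\kappa)\le3$, the expression in $Z_\sigma$ is at most
$$
U+\|W\|\|v\|-M\|v\|^2\le U+\frac{\|W\|^2}{4M}.
$$

The inequalities $\cosh s\le e^{s^2/2}$ and $4e\lambda\le\kappa$ give $\mathbb E_\sigma e^{4\lambda U}\le1$. Integrating Lemma 6 with $a=e$ gives $\mathbb E_\sigma\exp(\|W\|^2/(4e^2M))\le3$. As $\lambda\le1/(4e^2)$, the Cauchy–Schwarz inequality yields
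$$
\mathbb E_\sigma\exp\Bigl(2\lambda\Bigl[U+\frac{\|W\|^2}{4M}\Bigr]\Bigr)\le2.
$$
Summing over the finite set, we obtain $\mathbb E_\sigma e^{2\lambda Z_\sigma}\le10e^{3\Lambda+6\lambda Mu}$. This is at most $e^{5\Lambda}$, because $Mu=\alpha/2$ and $\Lambda\ge\alpha\ge2$. □

#### 5.2.3 Change of Measure

**Lemma 9.** *For every bounded measurable $F$, with probability at least $1-e^{-t}$ under the actual sampling,*
$$
F(X_1,\dots,X_M)\le\log\bar{\mathbb E}e^F+M\delta^2+2t.
$$

▷ Put
$$
\ell_j=\log\frac{p_{\theta_{i(j)}}}{p_{\bar\theta_{i(j)}}}(X_j),\qquad \delta_j=\|\theta_{i(j)}-\bar\theta_{i(j)}\|.
$$
Let $\mathbb E_j$ denote expectation given $\mathcal F_{i(j)}$ and $X_1,\dots,X_{j-1}$. This information determines $\delta_j$, and $|\ell_j|\le\delta_j$ by Assumption 3.

Multiplication by $e^{-\ell_j}$ changes the conditional law of $X_j$ to $P_{\bar\theta_{i(j)}}$. Integrating successively for $j=M,\dots,1$ gives
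$$
\mathbb Ee^{F-\sum_j\ell_j}=\bar{\mathbb E}e^F.
$$
Also $\mathbb E_je^{-\ell_j}=1$, so
$$
\mathbb E_je^{\ell_j}=2\mathbb E_j\cosh\ell_j-1\le2\cosh\delta_j-1\le\cosh^2\delta_j\le e^{\delta_j^2}.
$$
Hence $\mathbb Ee^{\sum_j(\ell_j-\delta_j^2)}\le1$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\exp\Bigl(\tfrac12\Bigl[F-\sum_j\delta_j^2\Bigr]\Bigr)\le(\bar{\mathbb E}e^F)^{1/2}.
$$
Markov's inequality and $\delta_j\le\delta$ finish the proof. □

#### 5.2.4 Proof of Theorem 2

▷ Put $\rho=(\Lambda+t)/M+\delta^2$. By Lemmas 8 and 9 with $F=\lambda Z$, with probability at least $1-e^{-t}$,
$$
Z(X_1,\dots,X_M)\le CM\rho.
\tag{5}
$$
The rest of the argument is deterministic on this event. We may assume $\delta\le1$, since otherwise the claim is trivial. Write $P=P_{\theta_n}$.

**From the forecast to the actual weights.** The densities $d\bar P/dP$ and $d\widetilde P/d\widehat P$ lie in $[e^{-2\delta},e^{2\delta}]$. They therefore differ from 1 by at most $7\delta$. In particular,
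$$
\bar P+\widetilde P\le8(P+\widehat P),\qquad e^{-3}\le\widehat P1\le e^3.
$$
Apply (5) at $v=\theta_n-\bar\theta$, which has norm at most $\delta$. For $f$ of the first two forms in (4), we get
$$
\begin{aligned}
|(P-\widehat P)f_v|&\le|(\bar P-\widetilde P)f_v|+7\delta(P+\widehat P)|f_v|\\
&\le9\kappa(P+\widehat P)f_v^2+C\rho.
\end{aligned}
\tag{6}
$$
The second line uses $7\delta|f_v|\le\kappa f_v^2+49\delta^2/(4\kappa)$.

Let $g$ be the midpoint of any two elements of $\mathcal H_{\theta_n}$, and let $h\in\mathcal H_{\theta_n}$. Put $\Delta=P\|g-h\|^2$ and $\widehat\Delta=\widehat P\|g-h\|^2$. For both forms, $f_v^2\le\|g-h\|^2/64$. Multiplying (6) by 16 gives
$$
\max\Bigl\{|\Delta-\widehat\Delta|,\ \bigl|(P-\widehat P)(\|g\|^2-\|h\|^2)\bigr|\Bigr\}\le\tfrac1{16}(\Delta+\widehat\Delta)+C\rho.
$$
Since $\Delta+\widehat\Delta=2\min\{\Delta,\widehat\Delta\}+|\Delta-\widehat\Delta|$, we have $\frac{15}{16}(\Delta+\widehat\Delta)\le2\min\{\Delta,\widehat\Delta\}+C\rho$. Consequently,
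$$
\bigl|(P-\widehat P)(\|g\|^2-\|h\|^2)\bigr|\le\tfrac14\min\{\Delta,\widehat\Delta\}+C\rho.
\tag{7}
$$

**Centering.** We claim that
$$
0\le\widehat P\|k\|^2-\widehat V(k)\le C\rho\qquad\text{for }k\in\{g,h,g-h\}.
\tag{8}
$$
For EVm the difference is zero. For EVv it equals $\|\widehat Pk\|^2/\widehat P1$.

In the EVv case, fix $\phi$ and put $y=\widetilde Ph_{\bar\theta,\phi}$, so that $\|y\|\le e$. Apply (5) to the third form in (4). Since $\bar Ph_{\bar\theta,\phi}=0$ and $\kappa(1+e)\le1$,
$$
\langle v,y\rangle-9\|v\|^2\le C\rho\qquad\text{for all }\|v\|\le1.
$$
The choice $v=y/18$ gives $\|y\|^2\le C\rho$. The comparison of weights above and the Lipschitz property in $\theta$ give $\|\widehat Ph_{\theta_n,\phi}-y\|\le C\delta$. Thus $\|\widehat Ph_{\theta_n,\phi}\|^2\le C\rho$ for every $\phi$, and (8) follows.

**The excess variance.** Since $Pg=Ph$, we have $V_n(g)-V_n(h)=P(\|g\|^2-\|h\|^2)$ and $V_n(g-h)=\Delta$. By (7) and (8), simultaneously for all such $g$ and $h$,
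$$
V_n(g)-V_n(h)\le\widehat V(g)-\widehat V(h)+\tfrac14\min\{V_n(g-h),\widehat V(g-h)\}+C\rho.
\tag{9}
$$
For $g=\hat h_n$, Lemma 7 bounds the right side by $C\rho$. Taking the supremum over $h$ proves the first claim.

Now let the class be star-shaped around a minimizer $h_*$ of $V_n$, and let $g\in\mathcal H_{\theta_n}$ minimize $\widehat V$. The quadratic $s\mapsto V_n(h_*+s(g-h_*))$ attains its minimum over $[0,1]$ at zero, so its linear coefficient is nonnegative. Hence $V_n(g-h_*)\le V_n(g)-V_n(h_*)$. Inequality (9) then gives $\frac34(V_n(g)-V_n^*)\le C\rho$. □

#### 5.2.5 Proof of Theorem 1

▷ We return to the original scale. For positive numbers, $|a-a'|\le\frac12(a+a')|\log(a/a')|$. Hence $\int|p_\theta-p_{\theta'}|\le L\|\theta-\theta'\|$. Together with the bound on the Jacobian, this shows that $\mathcal E$ is $2bL$-Lipschitz.

Define
$$
\bar\theta_{n-m}=\theta_{n-m},\qquad \bar\theta_{i+1}=\bar\theta_i+\eta_i\mathcal E(\bar\theta_i).
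$$
Each step has length at most $b\eta_i\le1/(Lm)$, so this is a forecast. We have
$$
\theta_i-\bar\theta_i=\sum_{l=n-m}^{i-1}\eta_l\bigl(\mathcal E(\theta_l)-\mathcal E(\bar\theta_l)\bigr)+W_i,\qquad
W_i=\sum_{l=n-m}^{i-1}\sum_{k=1}^K\frac{\eta_l}{K}\bigl(g_l(X_l^{(k)})-\mathcal E(\theta_l)\bigr).
$$

The $M$ summands of $W_n$ are martingale differences of norm at most $2/(LM)$. By Lemma 6, $L^2\max_i\|W_i\|^2\le8t/M$ with probability at least $1-2e^{-t}$. Since $2bL\eta_l\le2/m$, the discrete Gronwall inequality gives
$$
\max_i\|\theta_i-\bar\theta_i\|\le e^2\max_i\|W_i\|.
$$
On this event $\delta^2\le8e^4t/M$. Theorem 2 and a union bound complete the proof. □

### 5.3 Proof of Theorem 3

We construct a branch of the MDP that has constant probability at iteration $n$ but has been visited only $O(M)$ times before. Throughout this section $M=K\min\{n,1/\eta\}$.

#### 5.3.1 The Construction

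Fix a smooth function $\chi$ with $0\le\chi'\le1$ that equals $\xi$ for $\xi\le-1$ and is constant for $\xi\ge0$. Put $q=e^\chi\le1$. Let $\theta=(\xi,\zeta)$, $\gamma=1/2$ and $d=\lfloor\alpha/2\rfloor$.

The MDP is indexed by a subset $\Omega$, with $|\Omega|\le d$, of a finite set $\mathcal Y$ chosen below.

- At time 0 the agent picks $a\in\{-1,1\}$ with probability $(2+aq(\xi))/4$ and receives reward $a$.
- At time 1 it *enters* with probability $q(\xi)^2/2$ and receives no reward. If it does not enter, the remaining states have one action and zero reward. If it enters, the environment draws $y$ uniformly from $\mathcal Y$, and $z\in\{-1,1\}$ with $\mathbb E[z|y]=\mu(y):=\frac12\mathbf 1_\Omega(y)$.
- At time 2 the state is $(2,y,z)$. There is one action, with reward $-\gamma z$.
- At time 3 the state is $(3,y,z)$. The agent picks $a'\in\{0,1,2,3\}$ with probability $\frac14+\frac18\cos(\zeta-a'\pi/2)$ and receives reward $z$.

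Duplicating actions gives a common action set if one is required. The baselines vanish except at the states $(3,y,z)$. There they equal $\frac12\mathbf 1_{\Omega'}(y)$, where $\Omega'\subset\mathcal Y$ and $|\Omega'|\le d$.

We have $G_0=a$ and $G_1=G_2=0$. For a baseline $\beta$ in the linear span of the class, (1) becomes
$$
\Bigl(\frac{q'(\xi)}{2+aq(\xi)},\ \ \mathbf 1_{\rm enter}\,\gamma^3(z-\beta(y))\,\psi_\zeta(a')\Bigr),
\tag{10}
$$
where $\psi_\zeta$ is the score of the last action. Direct computation gives $|\psi_\zeta|\le1$ and $\mathbb E\psi_\zeta^2\ge1/12$.

Assumption 1 holds with $b=2$. The first three derivatives of all log-probabilities are bounded by absolute constants, which gives Assumption 3.

For Assumption 2, note that two estimators differ by at most $\mathbf 1_{\rm enter}|\mathbf 1_{\Omega'}(y)-\mathbf 1_{\Omega''}(y)|$. For $u\le1$, delete from $\Omega'$ every point of empirical frequency below $u^2/d$. This moves the estimator by at most $u$. What remains is a set of at most $d$ points chosen among at most $d/u^2$ points. There are at most $(e/u^2)^d\le(4/u)^\alpha$ such sets. For $u>1$ one centre suffices.

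Since $\mu$ belongs to the baseline class, (10) shows that the baseline $\beta_n$ used at iteration $n$ satisfies
$$
V_n(g_n)-V_n^*\ge\frac{\gamma^6q(\xi_n)^2}{24}\,\mathrm{err},\qquad
\mathrm{err}=\frac1{|\mathcal Y|}\sum_y(\beta_n(y)-\mu(y))^2.
\tag{11}
$$

#### 5.3.2 Bounding the Number of Visits

By (10), the sequence $(\xi_i)$ and the entry decisions depend neither on $\Omega$ nor on the baselines. Let $\Psi(\xi)=e^{-\xi}-\eta\xi/4$, a decreasing function. Choose $\zeta_0=0$ and define $\xi_0$ by $\Psi(\xi_0)=8+n\eta/2$. Since $\Psi(-1)<3$, we have $\xi_0<-1$.

**Lemma 10.** *With probability at least $1/2$, we have $q(\xi_n)\ge1/12$ and at most $6M$ trajectories enter in batches $0,\dots,n-1$.*

▷ Let $\varsigma$ be the minimum of $n$ and the first $i$ with $\xi_i>-1$. For $i<\varsigma$ put $q_i=e^{\xi_i}$. By (10), $\xi_{i+1}=\xi_i+s_iq_i$, where
$$
s_i=\frac\eta K\sum_k\frac1{2+a_i^{(k)}q_i},\qquad
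\mathbb E[s_i|\mathcal F_i]=\frac\eta2,\qquad
\frac\eta3\le s_i\le\eta,\qquad
\Bigl|s_i-\frac\eta2\Bigr|\le\frac{\eta q_i}{2}.
$$
In particular $\xi_\varsigma\le0$, and
$$
\sum_{i<\varsigma}\eta q_i^2\le3\sum_{i<\varsigma}e^{\xi_i}(\xi_{i+1}-\xi_i)\le3e^{\xi_\varsigma}\le3.
\tag{12}
$$

Taylor's formula gives
$$
|\Psi(\xi_{i+1})-\Psi(\xi_i)+s_i|\le\frac{s_iq_i}{2}\Bigl|s_i-\frac\eta2\Bigr|+\frac{s_i^3q_i^2}{6}\le\frac{\eta^2q_i^2}{2}.
$$
Put $Y=\sum_{i<\varsigma}(s_i-\eta/2)$. Summing and using (12), we get
$$
\Bigl|\Psi(\xi_\varsigma)-8-\frac\eta2(n-\varsigma)+Y\Bigr|\le\frac32.
$$

The variable $Y$ is a stopped martingale, and (12) gives $\mathbb EY^2\le3/4$. Thus $|Y|\le2$ with probability at least $3/4$. On this event $\Psi(\xi_\varsigma)\ge4.5>\Psi(-1)$, which forces $\varsigma=n$ and $\xi_n<-1$. Then $e^{-\xi_n}\le\Psi(\xi_n)\le11.5$.

By (12), the expected number of entries before $\varsigma$ is at most $\frac K2\min\{n,3/\eta\}\le3M/2$. This number exceeds $6M$ with probability at most $1/4$. A union bound finishes the proof. □

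#### 5.3.3 Reduction to Testing

▷ Generate the pairs $(y,z)$ from an i.i.d. sequence that is independent of all other randomness. Condition on that other randomness, which determines the event of Lemma 10. On this event, $\beta_n$ is a function of the first $\lfloor6M\rfloor$ pairs, and the function does not depend on $\Omega$.

Let $\mathbb Q_\Omega$ be the law of these pairs. The divergence between the Bernoulli laws with parameters $3/4$ and $1/2$ is below $1/6$, so
$$
\mathrm{KL}(\mathbb Q_\Omega\|\mathbb Q_\varnothing)\le M|\Omega|/|\mathcal Y|.
\tag{13}
$$

We use two standard inequalities, valid for any probability measures $\mathbb P,\mathbb Q$ and any event $E$ (see [18, Chapter 2]):
$$
\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2,\qquad
\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}.
\tag{14}
$$
The first follows from data processing, and the second is the Bretagnolle–Huber inequality.

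**Case $t\le\alpha\log(e+M/\alpha)$.** Put $r=M/d$, and let $N$ be the least integer with $N\ge2^{16}$ and $N\log N\ge16r$. Take $\mathcal Y=\{1,\dots,d\}\times\{1,\dots,N\}$. Let $\Omega$ contain one independent uniform point in each row.

In each row, guess that point by maximizing $\beta_n$. Let $E$ be the event that at least $d/2$ guesses are right. If the data are drawn from $\mathbb Q_\varnothing$ independently of $\Omega$, then $E$ has probability at most $2^dN^{-d/2}\le N^{-d/4}$. By (13) and the first inequality in (14), its actual probability is at most
$$
\frac{M/N+\log2}{(d/4)\log N}\le\frac12.
$$
A wrong row contributes at least $1/8$ to the sum in (11). Thus $\mathrm{err}\ge1/(16N)$ with probability at least $1/2$.

If $N>2^{16}$, minimality gives $N\log N\le32r$, while $e+r\le N^2$. Since $\alpha/4\le d\le\alpha$, it follows that
$$
\frac1N\ge\frac{\log(e+r)}{64r}\ge\frac{\alpha\log(e+M/\alpha)}{256M}.
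$$
Otherwise $1/N=2^{-16}$ is an absolute constant.

**Case $t>\alpha\log(e+M/\alpha)$.** Take $|\mathcal Y|=\lceil M/t\rceil$. Let $\Omega$ be empty or a fixed singleton $\{y_0\}$, with equal probabilities. The divergence in (13) is at most $t$. By the second inequality in (14), the test that compares $\beta_n(y_0)$ with $1/4$ errs with probability at least $e^{-t}/4$. When it errs,
$$
\mathrm{err}\ge\frac1{16|\mathcal Y|}\ge\frac1{32}\min\{1,t/M\}.
$$

In either case, Lemma 10 and (11) give the stated lower bound with probability at least $e^{-t}/8$ on average over $\Omega$. It therefore holds with this probability for at least one $\Omega$. □

### 5.4 Proof of Corollary 5

▷ The gradient of $J$ is $2bL$-Lipschitz, and $g_n$ is conditionally unbiased. Hence
$$
\mathbb E[J(\theta_{n+1})|\mathcal F_n]\ge J(\theta_n)+\eta(1-bL\eta)\|\nabla J(\theta_n)\|^2-\frac{bL\eta^2}{K}V_n(g_n).
$$
Sum over $n<N$ and use $bL\eta\le1/2$. It remains to bound the average excess variance.

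At $n=0$ the excess variance is at most $b^2$. For $1\le n<N$, integrating the tail in Theorem 1 bounds its expectation by $Cb^2\Lambda(KN)/(Km)$. Since $1/m\le1/n+2bL\eta$, the average is at most $r_N$. □
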